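\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}

\title{Expectation Propagation descends a self-concordant landscape}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dehaene (2016) showed that an update of Expectation Propagation (EP) has the form of a Newton step on a smoothed energy. The smoothing changes from site to site and from step to step, so this observation does not yet give access to the theory of Newton's method.

We show that this theory applies. Consider a Gaussian prior multiplied by $n$ log-concave functions of linear forms. Once the variances are equilibrated, the smoothed gradient of EP is the gradient of a single convex function, and this function is self-concordant with constant $O(\log n)$. The bound does not depend on the dimension, the design or the sites, which may have kinks and hard constraints. The order $\log n$ is optimal. Gaussian Variational Bayes admits no such bound, even with two sites.

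It follows that smoothed gradient descent converges at a rate free of condition numbers, and that tempered EP is an interior-point method. In dimension $d$, it minimizes any such energy with $O(\sqrt d\log n)$ Newton steps per digit of accuracy. On a polytope, the EP free energy gives a self-concordant barrier with parameter $O(d\log^2 n)$.
\end{abstract}

We study probability densities $p\propto\exp(-\psi)$ on $\R^d$ whose energy has the form
\begin{equation}\label{model}
\psi(\theta)=\tfrac12\theta^TQ\theta-\xi^T\theta+\sum_{i=1}^n\phi_i(x_i^T\theta),\qquad Q\succeq0,\quad x_i\ne0,\quad n\ge2 .
\end{equation}
Each site $\phi_i:\R\to\R\cup\{+\infty\}$ is convex, and its domain has nonempty interior $I_i$. No site is affine on all of $\R$, since such a site can be absorbed into $\xi$. This class contains logistic and probit regression, Gaussian process classification, the Bayesian lasso and Gaussians truncated to polyhedra.

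So that the cavity distributions of EP are proper, we assume
\begin{equation}\label{proper}
Q+\sum_{j\ne i}x_jx_j^T\succ0\qquad\text{for every }i .
\end{equation}
This holds whenever $Q\succ0$. It also holds when the sites are the half-spaces defining a bounded polytope. We write
\[
\Omega=\{\mu:x_i^T\mu\in I_i\text{ for all }i\},\qquad L=1+\log n .
\]
The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide absolute constants only.

Dehaene (2016) presented the Laplace approximation, Variational Bayes (VB) and EP as Newton's method with no smoothing, Gaussian smoothing and hybrid smoothing. We take them in the same order and ask which of them produces a landscape on which Newton's method is guaranteed to work. The proofs are in the appendix.

\section{Newton's method needs a regular landscape}

A Newton step is reliable when the Hessian changes little over the step. Nesterov and Nemirovskii (1994) found the affine-invariant form of this requirement. A smooth function $F$ on $\Omega$, with positive definite Hessian and tending to $+\infty$ at the boundary, is \emph{$M$-self-concordant} if
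\begin{equation}\label{sc}
|\nabla^3F(\mu)[v,v,v]|\le2M\,\big(\nabla^2F(\mu)[v,v]\big)^{3/2}\qquad\text{for all }\mu\in\Omega,\ v\in\R^d .
\end{equation}
The number of Newton steps can then be bounded in terms of $M$, the initial gap in $F$ and the required accuracy.

The Laplace approximation runs Newton's method on $\psi$ itself, which need not be differentiable. Even the logistic loss satisfies \eqref{sc} for no $M$, which led Bach (2010) to a weaker, scale-dependent notion.

At the other extreme is the exact free energy, the Legendre transform of $\zeta\mapsto\log\E_p\exp(\zeta^T\theta)$. It is minimized at the mean of $p$, and it is $1$-self-concordant by the argument that Bubeck and Eldan (2015) gave for their entropic barrier. Evaluating it is as hard as the original inference problem. We want a landscape that keeps this regularity and requires only one-dimensional integrals.

\section{Gaussian smoothing is not enough}

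The VB landscape smooths $\psi$ with the best Gaussian kernel centered at $\mu$:
\[
F^{\rm VB}(\mu)=\min_{\Sigma\succ0}\Big\{\E_{\mathcal N(\mu,\Sigma)}\psi-\tfrac12\log\det\Sigma\Big\}.
\]
It is convex (Challis and Barber, 2011), and its gradient is the smoothed gradient of Opper and Archambeau (2009). It is infinite in the presence of a hard constraint, and it can be arbitrarily irregular without one.

\begin{prop}\label{vb}
Let $d=1$ and $\psi(\theta)=K(\theta-1)_++K(-\theta-1)_+$. The smallest $M$ for which $F^{\rm VB}$ satisfies \eqref{sc} tends to infinity with $K$.
\end{prop}

As the walls get steeper, the Gaussian kernel shrinks to keep its tails away from them, and it stops smoothing. Convergence rates for the VB iteration are usually stated in terms of a condition number of the target; see Lai and Chen (2026) for affine-invariant results of this kind.

\section{Hybrid smoothing defines a single landscape}

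A \emph{hybrid} for site $i$ is a density on $\R$ of the form
\begin{equation}\label{hybrid}
h(y)\propto\exp\big(-\phi_i(y)+\rho y-\tfrac12\kappa y^2\big),\qquad\rho\in\R,\quad\kappa>0 .
\end{equation}
Call $(m,s)$ \emph{admissible} if some hybrid has mean $m$ and standard deviation $e^s$. That hybrid is unique, and we set
\[
U_i(m,s)=\E_h\phi_i+KL\big(h,\mathcal N(m,e^{2s})\big).
\]
For a Gaussian $\mathcal N(\mu,\Sigma)$, put $m_i=x_i^T\mu$, $\sigma_i^2=x_i^T\Sigma x_i$ and $s_i=\log\sigma_i$. When all pairs $(m_i,s_i)$ are admissible, define
\begin{equation}\label{G}
G(\mu,\Sigma)=\tfrac12\mu^TQ\mu-\xi^T\mu+\tfrac12\tr(Q\Sigma)+\sum_iU_i(m_i,s_i)-\tfrac12\log\det\Sigma .
\end{equation}
Up to a constant, this is the usual EP free energy (Minka, 2001; Heskes and Zoeter, 2002; Opper and Winther, 2005). The \emph{EP landscape} is
\[
F(\mu)=\min_\Sigma G(\mu,\Sigma).
\]

\begin{thm}\label{landscape}
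For every $\mu\in\Omega$, the minimum is attained at a unique covariance $\Sigma(\mu)$. The function $F$ is smooth and strictly convex, and it tends to $+\infty$ at the boundary of $\Omega$ and at infinity. If $h_i$ are the hybrids matched to $\mathcal N(\mu,\Sigma(\mu))$, then
\begin{align}
\nabla F(\mu)&=Q\mu-\xi+\sum_i\E_{h_i}[\phi_i']\,x_i,\label{grad}\\
\Sigma(\mu)^{-1}&=Q+\sum_i\sigma_i^{-2}\Cov_{h_i}(\phi_i'(y),y)\,x_ix_i^T.\label{prec}
\end{align}
EP has exactly one fixed point with proper cavities, namely $\mathcal N(\mu^\star,\Sigma(\mu^\star))$, where $\mu^\star$ minimizes $F$.
\end{thm}

At a hard constraint, $\phi_i'e^{-\phi_i}$ is read as the distributional derivative of $-e^{-\phi_i}$.

The right-hand sides of \eqref{grad} and \eqref{prec} are the smoothed gradient and the smoothed curvature of Dehaene (2016). Uniqueness of the fixed point for log-concave sites was conjectured by Dehaene and Barthelm\'e (2015). For the models \eqref{model}, it is a by-product of the estimates behind our main result.

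\section{The EP landscape is self-concordant}

\begin{thm}\label{main}
There is an absolute constant $C\ge1$ such that, for every model \eqref{model}--\eqref{proper}, the EP landscape is $M$-self-concordant with
\[
M=C\,(1+\log n).
\]
Moreover, for all $\mu\in\Omega$,
\begin{equation}\label{compare}
\frac1{CL}\,\Sigma(\mu)^{-1}\preceq\nabla^2F(\mu)\preceq C\,\Sigma(\mu)^{-1}.
\end{equation}
Conversely, for every large even $n$ there is a model with $d=1$ for which \eqref{sc} requires $M\ge\frac12\log n$.
\end{thm}

Thus EP keeps the regularity of the exact free energy up to a logarithm. On the models of Proposition \ref{vb}, its constant is bounded uniformly in $K$. If every site is split into $N$ equal fractions, as in power EP, the constant is $O(\log(nN))$. VB is the formal limit $N\to\infty$, in which the guarantee is lost.

The difficulty is to avoid paying a constant for each site. Site $i$ supplies a fraction $b_i$ of the precision in its own direction, and $\sum_ib_i\le d$. Dehaene's integration by parts expresses $b_i$ as the mass of a positive measure. We show that, for a weak site, this measure has Gaussian tails and determines the second and third derivatives of $U_i$ to first order. The third derivative is then controlled by the second, at the price of a factor $\log(1/b_i)$. Sites with $b_i<n^{-3}$ are negligible.

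\section{Why this matters}

From now on, $M=CL$ is the constant of Theorem \ref{main}, and $\gamma_0>0$ is a sufficiently small absolute constant. A \emph{Newton step} is
\[
\mu\leftarrow\mu-\frac{(\nabla^2F)^{-1}\nabla F}{1+\lambda},\qquad\lambda=M\big(\nabla F^T(\nabla^2F)^{-1}\nabla F\big)^{1/2}.
\]

\subsection{Convergence without condition numbers}

Dehaene and Barthelm\'e (2018) proved that EP behaves like Newton's method in the large-data limit, for smooth sites. Double-loop algorithms (Opper and Winther, 2005; Seeger and Nickisch, 2011) reach a stationary point of the free energy. Self-concordance gives global rates at every sample size.

\begin{cor}\label{descent}
Let $\mu_0\in\Omega$, $\Delta=F(\mu_0)-\min F$ and $0<\varepsilon<1/10$. The smoothed gradient descent
\begin{equation}\label{sgd}
\mu\leftarrow\mu-\frac{\gamma_0}{1+Lg}\,\Sigma(\mu)\nabla F(\mu),\qquad g^2=\nabla F(\mu)^T\Sigma(\mu)\nabla F(\mu),
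\end{equation}
stays in $\Omega$ and reaches $F-\min F\le\varepsilon$ in $O(L^3\Delta+L\log(1/\varepsilon))$ steps. Newton's method needs $O(L^2\Delta+\log\log(1/\varepsilon))$ steps.
\end{cor}

\subsection{Tempered EP is an interior-point method}

Let $F_\beta$ be the EP landscape of the energy $\beta\psi$. Its minimizers form a central path.

\begin{thm}\label{ipm}
Suppose that $F_{\beta_0}(\mu_0)-\min F_{\beta_0}\le(20M)^{-2}$. Let
\[
\beta_{k+1}=\Big(1+\frac{\gamma_0}{L\sqrt d}\Big)\beta_k,
\]
and obtain $\mu_{k+1}$ from $\mu_k$ by one Newton step on $F_{\beta_{k+1}}$. Then, for every $k$,
\[
F_{\beta_k}(\mu_k)-\min F_{\beta_k}\le(20M)^{-2}\qquad\text{and}\qquad\psi(\mu_k)-\inf\psi\le3d/\beta_k .
\]
If $Q=0$, $\xi=0$ and the sites are the half-space constraints of a bounded polytope, then also $\nabla F\,\nabla F^T\preceq d\,\nabla^2F$. Hence $M^2F$ is a self-concordant barrier with parameter $O(d\log^2n)$.
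\end{thm}

Corollary \ref{descent} supplies the starting point. Each doubling of $\beta$ then takes $O(\sqrt d\log n)$ steps. Stopping at $\beta=1$ locates the EP fixed point, and continuing to $\beta=3d/\varepsilon$ minimizes $\psi$ to accuracy $\varepsilon$.

The standard interior-point treatment of \eqref{model} needs a barrier for the epigraph of every site and takes order $\sqrt n$ steps per digit (see Lee, Song and Zhang, 2019). For polytopes, Lee and Sidford (2019) replaced $n$ by $d$ using a barrier built from Lewis weights, for which they proved the parameter $O(d\log^5n)$. Song and Zhang (2026) extended their construction to semidefinite programs. Theorem \ref{ipm} shows that the EP free energy already has this property, and that the same count of steps holds for arbitrary convex losses.

\subsection{Cost and limitations}

Every step requires the covariance $\Sigma(\mu)$. It can be tracked by a damped form of \eqref{prec}, given in Appendix \ref{apptrack}. One sweep of that iteration costs $O(nd^2+d^3)$ operations and $n$ one-dimensional moment-matching problems. We measure errors by the distance $\frac12\|\log(\Sigma^{-1/2}\Sigma'\Sigma^{-1/2})\|_F$.

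\begin{prop}\label{track}
After a step of \eqref{sgd}, or a change of $\beta$ or $\mu$ in Theorem \ref{ipm}, the new covariance can be computed to accuracy $\varepsilon<1$ in $O(L^2+L\log(1/\varepsilon))$ sweeps. It suffices to know the old one to accuracy $\gamma_0L^{-3/2}$.
\end{prop}

Our step counts assume exact derivatives, and we do not analyze rounding or quadrature errors. Our iterations equilibrate the variances before moving the mean. They share their fixed point with classical EP, but we make no claim about the convergence of the classical schedule. Sites that depend on several linear forms are not covered.

\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item F. Bach (2010). Self-concordant analysis for logistic regression. \emph{Electron. J. Stat.} 4.
\item H. Brascamp and E. Lieb (1976). On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems. \emph{J. Funct. Anal.} 22.
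\item S. Bubeck and R. Eldan (2015). The entropic barrier: a simple and optimal universal self-concordant barrier. \emph{COLT}.
\item P. B\"urgisser, C. Franks, A. Garg, R. Oliveira, M. Walter and A. Wigderson (2019). Towards a theory of non-commutative optimization. \emph{FOCS}.
\item E. Challis and D. Barber (2011). Concave Gaussian variational approximations for inference in large-scale Bayesian linear models. \emph{AISTATS}.
\item D. Cordero-Erausquelin, M. Fradelizi and B. Maurey (2004). The (B) conjecture for the Gaussian measure of dilates of symmetric convex sets and related problems. \emph{J. Funct. Anal.} 214.
\item J. Cunningham, P. Hennig and S. Lacoste-Julien (2011). Gaussian probabilities and expectation propagation. arXiv:1111.6832.
\item G. Dehaene (2016). Expectation Propagation performs a smoothed gradient descent. arXiv:1612.05053.
\item G. Dehaene and S. Barthelm\'e (2015). Bounding errors of Expectation-Propagation. \emph{NIPS}.
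\item G. Dehaene and S. Barthelm\'e (2018). Expectation propagation in the large data limit. \emph{J. R. Stat. Soc. B} 80.
\item T. Heskes and O. Zoeter (2002). Expectation propagation for approximate inference in dynamic Bayesian networks. \emph{UAI}.
\item B. Klartag (2023). Logarithmic bounds for isoperimetry and slices of convex sets. \emph{Ars Inveniendi Analytica}.
\item Z. Lai and Y. Chen (2026). Affine invariant convergence of Fisher--Rao gradient flows and their discretizations for Gaussian variational inference. arXiv:2612.16109.
\item Y. T. Lee and A. Sidford (2019). Solving linear programs with sqrt(rank) linear system solves. arXiv:1910.08033.
\item Y. T. Lee, Z. Song and Q. Zhang (2019). Solving empirical risk minimization in the current matrix multiplication time. \emph{COLT}.
\item L. Lov\'asz and S. Vempala (2007). The geometry of logconcave functions and sampling algorithms. \emph{Random Struct. Algorithms} 30.
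\item T. Minka (2001). Expectation Propagation for approximate Bayesian inference. \emph{UAI}.
\item Y. Nesterov (2004). \emph{Introductory Lectures on Convex Optimization}. Kluwer.
\item Y. Nesterov and A. Nemirovskii (1994). \emph{Interior-Point Polynomial Algorithms in Convex Programming}. SIAM.
\item M. Opper and C. Archambeau (2009). The variational Gaussian approximation revisited. \emph{Neural Comput.} 21.
\item M. Opper and O. Winther (2005). Expectation consistent approximate inference. \emph{JMLR} 6.
\item E. Putterman (2026). Sharp stability for the (B)-theorem. arXiv:2608.08472.
\item M. Seeger and H. Nickisch (2011). Fast convergent algorithms for expectation propagation approximate Bayesian inference. \emph{AISTATS}.
\item Z. Song and R. Zhang (2026). A matrix Lee--Sidford barrier and faster semidefinite programming. arXiv:2611.30757.
\end{list}}

\appendix
\section*{Appendix}

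Appendix \ref{appsite} bounds the derivatives of one site. Appendix \ref{appsum} adds these bounds, Appendix \ref{appalg} analyzes the algorithms, and Appendix \ref{appex} gives the two lower bounds.

We use two standard facts about a log-concave density $h$ on $\R$ with mean $0$ and variance $1$.
\begin{itemize}
\item[(L1)] We have $h\le1$, each of the two half-lines at $0$ has mass at least $1/e$, and each moment is bounded by a constant depending only on its order (Lov\'asz and Vempala, 2007, Section 5).
\item[(L2)] If $-\log h-cz^2/2$ is convex, with $c>0$, then $\Var f\le c^{-1}\E f'^2$ (Brascamp and Lieb, 1976). This needs no normalization of the moments. Applied to the exponential tilts of $h$, it gives $\E e^{tz}\le e^{t^2/(2c)}$.
\end{itemize}

We record three consequences of (L1). First, each of the sets $\{\pm z\ge1/4\}$ has mass at least $1/10$. Second, by Chebyshev's inequality and log-concavity, $h\gtrsim1$ on $[-\frac14,\frac14]$, so $\log h$ is $O(1)$-Lipschitz on $[-\frac18,\frac18]$. Third, the covariance matrix $K$ of $(z,z^2)$ has eigenvalues $\asymp1$. For the lower bound, note that $[-2,2]$ has mass at least $3/4$, while the part of it where $|p_0+p_1z+p_2z^2|\le t$ has length $O(\sqrt t)$ when $p_1^2+p_2^2=1$.

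\section{The derivatives of one site}\label{appsite}

Write $U=U_i$. The hybrids \eqref{hybrid} form a minimal exponential family. Hence $(\rho,\kappa)\mapsto(m,s)$ is a diffeomorphism onto the set of admissible pairs, which is open.

Let $\Lambda^*$ be the Legendre transform of the log-partition function, for the statistic $(y,y^2)$. Then
\[
U(m,s)=\Lambda^*(m,m^2+e^{2s})+s+\text{const},\qquad\nabla\Lambda^*=(\rho,-\kappa/2).
\]
With $\sigma=e^s$, $c=\kappa\sigma^2$ and $b=1-c$, we obtain
\begin{equation}\label{first}
\partial_mU=\rho-\kappa m=\E_h\phi_i',\qquad\partial_sU=b=\Cov_h(\phi_i'(y),y).
\end{equation}
In each case the last equality is the integration by parts used by Dehaene (2016).

\begin{lem}\label{site}
At every admissible pair, $0<b<1$. Put $\ell=1+\log(1/b)$. For $a,w\in\R$, consider the path $(m+\sigma at,\ s+wt)$. Let $D_k$ be the $k$-th derivative of $U$ along it at $t=0$, and let $J=\frac d{dt}\E_h\phi_i-\sigma a\,\partial_mU$ at $t=0$. Then
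\begin{align}
b\,(a^2/\ell+w^2)\lesssim D_2&\lesssim b\,(a^2+\ell w^2),\label{s2}\\
|D_3|&\lesssim(\sqrt\ell\,|a|+\ell\,|w|)\,D_2,\label{s3}\\
J^2&\lesssim b\,D_2,\label{sJ}\\
\phi_i(y)&\ge\phi_i(m)+\partial_mU\cdot(y-m)-b\qquad\text{for all }y.\label{ssub}
\end{align}
\end{lem}

The essential point is that \eqref{s3} has $D_2$ itself on the right. Using the two sides of \eqref{s2} separately would lose the sharp power of $\log n$. The proof takes the rest of this section.

\subsection{Exact formulas}

Pass to the variable $z=(y-m)/\sigma$. The hybrid becomes
\[
h(z)\propto e^{-\phi(z)-cz^2/2},\qquad\phi(z)=\phi_i(m+\sigma z)-\sigma z\,\partial_mU,
\]
with mean $0$ and variance $1$. Subtracting a linear function from the site does not affect $D_2$ or $D_3$.

Along the path, the expectation of $(z,z^2)$ is $(at,\ a^2t^2+e^{2wt})$. The derivative of $\log h$ at $t=0$ is therefore the polynomial
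\[
P=p_1z+p_2(z^2-1),\qquad(p_1,p_2)^T=K^{-1}(a,2w)^T .
\]
It satisfies $\E P=0$, $\E[zP]=a$ and $\E[z^2P]=2w$.

In the direction $(a,2w)$, the second and third derivatives of $\Lambda^*$ are $\E P^2$ and $-\E P^3$. The moment path has second derivative $(0,2a^2+4w^2)$ and third derivative $(0,8w^3)$. The chain rule gives
\begin{align}
D_2&=\E P^2-c\,(a^2+2w^2),\label{D2}\\
D_3&=-\E P^3+6p_2(a^2+2w^2)-4cw^3.\label{D3}
\end{align}
We also have $J=\E[\phi P]$.

\subsection{A positive measure from integration by parts}

Let $r$ be the right derivative of $\phi$ at $0$, and put $\phi_0=\phi-\phi(0)-rz$. Define the signed measure
\[
\vartheta=-h'-(cz+r)h,
\]
where $h'$ is a distributional derivative. It equals $\phi_0'h$ inside the support. It may also have a positive atom at the right endpoint and a negative atom at the left endpoint.

Hence $\nu=z\vartheta$ is a positive measure, and
\begin{equation}\label{stein}
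\int f\,d\vartheta=\E[f'-(cz+r)f]
\end{equation}
for polynomials $f$. Taking $f=z$ shows that $\nu$ has mass $b$. The measure $\nu$ vanishes only if $\phi$ is affine on all of $\R$, so $b>0$. Also $b<1$, because $\kappa>0$. Convexity gives $0\le\phi_0\le z\phi_0'$, and so
\begin{equation}\label{dom}
0\le\phi_0h\le\nu .
\end{equation}

Taking $f=1$ gives $r=-\vartheta(\R)$. Since $\phi_0'$ is nondecreasing and $\{z\ge\frac14\}$ has mass at least $1/10$, we have $\vartheta([0,\frac14])\lesssim\vartheta([\frac14,\infty))$. The same holds for $|\vartheta|$ on the left. Therefore
\begin{equation}\label{r}
|r|\lesssim\int\frac{d\nu}{1+|z|}\le b .
\end{equation}

Write $\nu_k=\int z^kd\nu$. Taking $f=z^k$ gives
\begin{equation}\label{rec}
c\,\E z^{k+1}=k\,\E z^{k-1}-r\,\E z^k-\nu_{k-1}.
\end{equation}

We can now prove \eqref{ssub}. Let $z_*$ lie in the closed support of $h$. The integral of $((z-z_*)h)'$ over the open support is nonnegative, which says that $\E[(z-z_*)\phi']\le1-c=b$. Convexity and Jensen's inequality give $\phi(z_*)\ge\E\phi-b\ge\phi(0)-b$. This is \eqref{ssub}, which is trivial outside the support.

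\subsection{Curvature in the scale direction}

We claim that
\begin{equation}\label{scale}
D_2\gtrsim b\,w^2 .
\end{equation}
The argument combines the Bochner identity with the Poincar\'e inequality, as in Cordero-Erausquelin, Fradelizi and Maurey (2004). Refinements of that method involving the variance appear in Klartag (2023) and Putterman (2026).

Suppose first that $\phi$ is smooth with bounded second derivative. Put $V=-\log h$ and $\zeta(z)=h(z)^{-1}\int_z^\infty Ph$. Then $P=V'\zeta-\zeta'$, and $\zeta$ and $\zeta'$ grow at most polynomially. Integration by parts gives $\E[Pf]=\E[\zeta f']$ and
\begin{equation}\label{boch}
\E P^2=\E\zeta'^2+\E[V''\zeta^2]\ge\E\zeta'^2+c\,\E\zeta^2 .
\end{equation}
In particular $\E\zeta=a$ and $\E[z\zeta]=w$, so $\E\zeta^2\ge a^2+w^2$.

Let $\tau$ be the function $\zeta$ that corresponds to the polynomial $z$. Then $\E\tau=1$, and \eqref{boch} with (L2) gives $1\ge c\,(2\E\tau^2-1)$. Since $w=\E[z\zeta]=\E[\tau\zeta']$, Cauchy--Schwarz yields $\E\zeta'^2\ge2cw^2/(1+c)$. Substituting into \eqref{D2},
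\begin{equation}\label{margin}
D_2\ge\frac{c(1-c)}{1+c}\,w^2 .
\end{equation}

Inequality \eqref{margin} involves the hybrid only through $c$, $\E z^3$ and $\E z^4$. It extends to every convex $\phi$: approximate $\phi$ by mollified Moreau envelopes, restandardize, and use dominated convergence.

This proves \eqref{scale} unless $c$ is smaller than an absolute constant. In that case \eqref{scale} follows from \eqref{D2} and $\E P^2\asymp a^2+w^2$.

\subsection{Strong sites}

Let $b_0\le1/2$ be a small absolute constant, fixed in the next subsection, and suppose that $b\ge b_0$.

Since $\E P^2\ge(\E[zP])^2=a^2$, formula \eqref{D2} gives $ba^2\le D_2+2w^2$. Together with \eqref{scale} and $\E P^2\lesssim a^2+w^2$, this shows that $D_2\asymp a^2+w^2$.

By (L1) and \eqref{D3}, $|D_3|\lesssim(|a|+|w|)^3$. By \eqref{r} and \eqref{rec}, $\nu_2\lesssim1$. Hence \eqref{dom} gives
\[
|J|\le|ra|+\int|P|\,d\nu\lesssim|a|+|w| .
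\]
This proves \eqref{s2}--\eqref{sJ} when $b\ge b_0$.

\subsection{Weak sites}

Now suppose that $b<b_0$, so that $c\ge1/2$.

\paragraph{Tails of $\nu$.}
By (L2), $\Pr(|z|>t)\le2e^{-t^2/4}$. Identity \eqref{stein} extends by truncation to $f=ze^{z^2/8}$, and gives $\int e^{z^2/8}d\nu\lesssim1$. Since $\nu$ has mass $b$, it follows that
\begin{equation}\label{tails}
\int_{z^2>32\ell}z^4\,d\nu\lesssim b^2,\qquad\int|z|^kd\nu\lesssim b\,\ell^{k/2}\quad(0\le k\le4).
\end{equation}

\paragraph{Linearization.}
Put $\delta=b\ell^2$. Let $\epsilon_k$ be $\E z^k$ minus the $k$-th moment of $\mathcal N(0,1)$. By \eqref{r}, \eqref{rec} and \eqref{tails}, $\epsilon_k=O(\delta)$ for $k\le6$. Up to errors $O(\delta^2)$, the recursion gives
\begin{equation}\label{eps}
\epsilon_3=-\nu_1-r,\qquad\epsilon_4=3b-\nu_2,\qquad\epsilon_5=-\nu_3-4\nu_1-7r,\qquad\epsilon_6=30b-5\nu_2-\nu_4 .
\end{equation}

The coefficients of the forms \eqref{D2} and \eqref{D3} are smooth functions of $(b,\epsilon_3,\dots,\epsilon_6)$ near $0$. To first order,
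\[
p_1=a-\epsilon_3w,\qquad p_2=w-\tfrac12(\epsilon_3a+\epsilon_4w).
\]
The Gaussian expectation of $P^3$ is $6p_1^2p_2+8p_2^3$. Still to first order, we find
\begin{align*}
D_2&=b\,(a^2+2w^2)-2\epsilon_3aw-\epsilon_4w^2,\\
D_3&=-\epsilon_3a^3-3\epsilon_4a^2w-(3\epsilon_5-24\epsilon_3)aw^2-(\epsilon_6-9\epsilon_4-4b)w^3 .
\end{align*}
Set $A=\int(a+wz)^2d\nu$. Substituting \eqref{eps} and collecting terms,
\begin{align}
D_2&=A+2raw-bw^2+O\big(\delta^2(|a|+|w|)^2\big),\label{lin2}\\
D_3&=\int z(a+wz)^3d\nu-w\!\int(3a+2wz)^2d\nu+bw^3+ra(a^2-3w^2)+O\big(\delta^2(|a|+|w|)^3\big).\label{lin3}
\end{align}

\paragraph{The second derivative.}
Put $T=A+bw^2$. Write $a=(a+wz)-wz$ and use \eqref{tails} and \eqref{r}. This gives
\begin{equation}\label{Tb}
ba^2\lesssim\ell\,T,\qquad|ra|\lesssim\int(|a+wz|+|w|)\,d\nu\lesssim\sqrt{bT}.
\end{equation}
The error in \eqref{lin2} is therefore $O(b\ell^5T)$. We fix $b_0$ so small that it is at most $T/4$. Also $|2raw|\le T/4+O(bw^2)$. Hence
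\[
T/2-O(bw^2)\le D_2\lesssim T .
\]
By \eqref{scale}, we conclude that $D_2\asymp T$. Now \eqref{s2} follows from \eqref{Tb} and \eqref{tails}.

\paragraph{The third derivative.}
We bound the terms of \eqref{lin3} in turn.
\begin{itemize}
\item The part of the first integral over $z^2\le32\ell$ is $\lesssim(\sqrt\ell|a|+\ell|w|)A$. By \eqref{tails}, the rest can be absorbed into the error term.
\item Since $3a+2wz=a+2(a+wz)$, the second term is $\lesssim|w|(ba^2+A)\lesssim\ell|w|T$.
\item By \eqref{Tb}, $|ra^3|\lesssim|a|\sqrt{T\,ba^2}\lesssim\sqrt\ell\,|a|\,T$.
\item The terms $bw^3$ and $raw^2$ and the error are $\lesssim(|a|+|w|)T$.
\end{itemize}
This proves \eqref{s3}.

\paragraph{The quantity $J$.}
The integral of $(z\phi_0h)'$ over a compact interval around $0$ inside the support is nonnegative. Expand the derivative, drop the nonpositive term $-z\phi_0\phi_0'h$, and let the interval grow. With \eqref{dom}, this gives
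\[
c\,\E[z^2\phi_0]\le\E[\phi_0+z\phi_0']+|r|\,\E[|z|\phi_0]\lesssim b .
\]
We have $J=ra+\E[\phi_0P]$ and
\[
P=z(a+wz)-w+O\big(\delta(|a|+|w|)(1+z^2)\big).
\]
Cauchy--Schwarz, \eqref{dom} and \eqref{Tb} yield
\[
|J|\lesssim|ra|+\sqrt{bA}+b|w|+\delta b(|a|+|w|)\lesssim\sqrt{bT}.
\]
This proves \eqref{sJ} and completes the proof of Lemma \ref{site}. \qed

\section{From the sites to the landscape}\label{appsum}

We prove Theorem \ref{landscape} and the upper bounds of Theorem \ref{main}.

Write $\Sigma=SS^T$, $\tilde Q=S^TQS$ and $u_i=S^Tx_i/\sigma_i$, which is a unit vector. For $v\in\R^d$ and a symmetric matrix $E$, consider the path
\begin{equation}\label{path}
\mu_t=\mu+tSv,\qquad\Sigma_t=Se^{2tE}S^T .
\end{equation}
Along it, $m_i$ moves at the constant speed $\sigma_ia_i$, where $a_i=u_i^Tv$. Also $s_i(t)-s_i(0)=\frac12\log(u_i^Te^{2tE}u_i)$ is a rescaled cumulant generating function. At $t=0$ we therefore have
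\begin{equation}\label{sder}
s_i'=w_i:=u_i^TEu_i,\qquad s_i''=2(|Eu_i|^2-w_i^2)\ge0,\qquad|s_i'''|\le4\|E\|\,s_i'' .
\end{equation}
Here $\|E\|$ is the operator norm. Such bounds are standard in geodesic optimization (B\"urgisser et al., 2019).

\subsection{The minimum over the covariance}\label{appmin}

Fix a site and $m\in I_i$. For each $\kappa>0$, exactly one $\rho$ gives a hybrid with mean $m$. Its variance is at most $1/\kappa$, and the derivative of this variance in $\kappa$ is $-\frac12\min_t\Var(y^2-ty)<0$. So the admissible values of $s$ form an interval $(-\infty,\bar s)$, and $\kappa\downarrow0$ as $s\uparrow\bar s$.

By \eqref{s2}, $\partial_sb\gtrsim b$. Since $b<1$, the endpoint $\bar s$ is finite, and $b=1-\kappa e^{2s}$ tends to $1$ there. Extend $U_i(m,\cdot)$ continuously to $s\ge\bar s$ by setting $\partial_sU_i=b=e^{s-\bar s}$. The extension is $C^1$, and for $s\ne\bar s$,
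\begin{equation}\label{rate}
b\lesssim\partial_sb\lesssim b\,\big(1+\log_+(1/b)\big).
\end{equation}
Thus $U_i(m,\cdot)$ is convex and increasing, and it grows at least like a positive power of $\sigma$. By Jensen's inequality it is at least $\phi_i(m)$.

Now fix $\mu\in\Omega$. With this extension, $G(\mu,\cdot)$ is defined for all $\Sigma\succ0$. Since $Q+\sum_ix_ix_i^T\succ0$, the prior and site terms together grow like a positive power of $\|\Sigma\|$. Hence $G\to\infty$ when an eigenvalue of $\Sigma$ tends to $0$ or $\infty$, and a minimizer exists.

By \eqref{sder}, $G$ is convex along the paths \eqref{path} with $v=0$. These paths join any two covariances, so every critical point is a global minimizer. The first derivative along such a path is $\tr(E(B-I))$, where
\[
B=\tilde Q+\sum_ib_iu_iu_i^T .
\]
At a minimizer, therefore,
\begin{equation}\label{iso}
\tilde Q+\sum_ib_iu_iu_i^T=I,\qquad\text{and so}\qquad\sum_ib_i\le d .
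\end{equation}
All $b_j$ are positive, so \eqref{proper} gives
\[
1-b_i=u_i^T\Big(\tilde Q+\sum_{j\ne i}b_ju_ju_j^T\Big)u_i>0 .
\]
Every minimizer is thus admissible, and $G$ is smooth near it in both arguments.

\subsection{Second and third derivatives}

At a minimizer, let $G_2$ and $G_3$ be the second and third derivatives of $G$ along \eqref{path}. Write $D_{k,i}$ for the quantity $D_k$ of site $i$ in the direction $(a_i,w_i)$. The log-determinant is linear along the path, so
\[
G_2=v^T\tilde Qv+2\tr(\tilde QE^2)+\sum_iH_i,\qquad H_i=D_{2,i}+b_is_i'' .
\]
Call site $i$ \emph{negligible} if $b_i<n^{-3}$. All other sites have $\ell_i\lesssim L$.

By \eqref{s2} and \eqref{sder}, $H_i\gtrsim b_i(a_i^2/\ell_i+|Eu_i|^2)$. The negligible sites contribute at most $n^{-2}|v|^2\le|v|^2/4$ to $\sum_ib_ia_i^2$. Summing with \eqref{iso}, we obtain
\begin{equation}\label{G2}
G_2\gtrsim|v|^2/L+\|E\|_F^2,\qquad\text{and}\qquad G_2\lesssim|v|^2\ \text{ when }E=0 .
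\end{equation}

The prior contributes $4\tr(\tilde QE^3)$ to $G_3$, which is at most $2\|E\|G_2$ in absolute value. Site $i$ contributes
\[
D_{3,i}+3b_i's_i''+b_is_i''',
\]
where $b_i'$ is the derivative of $\partial_sU_i$ along the path. The Hessian of $U_i$ is positive definite. Cauchy--Schwarz for this Hessian and \eqref{s2} give
\[
|b_i'|\lesssim b_i(\sqrt{\ell_i}\,|a_i|+\ell_i|w_i|).
\]
With \eqref{s3} and \eqref{sder}, the contribution of site $i$ is therefore, in absolute value,
\[
\lesssim(\sqrt{\ell_i}\,|v|+\ell_i\|E\|)\,H_i .
\]

For a site that is not negligible, \eqref{G2} bounds this by $O(L\sqrt{G_2}\,H_i)$. For a negligible site, \eqref{s2} and $b_i\ell_i^2\lesssim b_i^{2/3}\le n^{-2}$ bound it by
\[
O\big(b_i\ell_i^2(|v|+\|E\|)^3\big)=O\big(n^{-2}L^{3/2}G_2^{3/2}\big).
\]
Since $\sum_iH_i\le G_2$ and $L^{3/2}\lesssim n$, summing gives
\begin{equation}\label{G3}
|G_3|\lesssim L\,G_2^{3/2}.
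\end{equation}

\subsection{Self-concordance}

By \eqref{G2}, every minimizer of $G(\mu,\cdot)$ is nondegenerate. Convexity along the paths \eqref{path} then makes it unique. The implicit function theorem gives a smooth branch of critical points for nearby means, and these are the minimizers. So $\Sigma(\mu)$ and $F$ are smooth.

Put $\hat G(v,E)=G(\mu+Sv,Se^{2E}S^T)$, and let $E(t)$ minimize $\hat G(tv,\cdot)$. We have $\partial_E\hat G=0$ along the curve $(tv,E(t))$. Hence the tangent $(v,E'(0))$ is orthogonal, for the Hessian of $\hat G$, to every direction $(0,E)$.

Differentiate $F(\mu+tSv)=\hat G(tv,E(t))$ at $t=0$. The terms containing $E''$ and $E'''$ vanish, which leaves
\begin{equation}\label{env}
\nabla^2F[Sv,Sv]=G_2(v,E'(0))=\min_EG_2(v,E),\qquad\nabla^3F[Sv,Sv,Sv]=G_3(v,E'(0)).
\end{equation}
Now \eqref{G2} gives \eqref{compare}, and \eqref{G3} gives \eqref{sc} with $M=O(L)$.

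It remains to check the behavior at the boundary. A standardized hybrid is positive on $[-\frac14,\frac14]$. So $\sigma_i\le4|m_i-y_0|$ for every finite endpoint $y_0$ of $I_i$. Since $\Sigma^{-1}\succeq x_ix_i^T/\sigma_i^2$, inequality \eqref{compare} gives
\[
\nabla^2F(\mu)\succeq\frac{x_ix_i^T}{16\,CL\,(x_i^T\mu-y_0)^2}.
\]
Thus $F+(16CL)^{-1}\log|x_i^T\mu-y_0|$ is convex, and it lies above an affine function. Hence $F\to\infty$ at every boundary point of $\Omega$.

\subsection{The fixed point}

We first show that $F\to\infty$ at infinity. In this argument only, constants may depend on the model.

Choose $R$ so that no $\phi_i$ is finite and affine on $(-R,R)$. Suppose that $\sigma_i>8(R+|m_i|)$. Then $[-R,R]$ is mapped into $(-\frac18,\frac18)$ by standardization. There the log-density of the hybrid is finite and $O(1)$-Lipschitz. So the slope of $\phi_i$ increases by $O(1/\sigma_i)$ across $[-R,R]$. This increase is a fixed positive number, which bounds $\sigma_i$.

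In all cases, then, $\sigma_i=O(1+|\mu|)$. By \eqref{iso}, $\tr(Q\Sigma)\le d$. Together these give $\|\Sigma(\mu)\|=O((1+|\mu|)^2)$. Since $U_i\ge\phi_i(m_i)$,
\[
F(\mu)\ge\psi(\mu)-d\log(1+|\mu|)-O(1).
\]
The energy of an integrable log-concave density grows at least linearly. So $F\to\infty$ at infinity, and $F$ has a unique critical point.

Equations \eqref{grad} and \eqref{prec} follow from \eqref{first} and \eqref{iso}.

Finally, consider Gaussian sites $\exp(\eta_iy-\lambda_iy^2/2)$ and a Gaussian $\mathcal N(\mu,\Sigma)$. The cavity of site $i$ has parameters
\[
\rho_i=m_i/\sigma_i^2-\eta_i,\qquad\kappa_i=\sigma_i^{-2}-\lambda_i .
\]
The hybrid on $\R^d$ and the Gaussian have the same conditional law given $x_i^T\theta$, so moment matching is one-dimensional. By \eqref{first}, it holds with a proper cavity exactly when $(m_i,s_i)$ is admissible and
\[
\lambda_i=b_i/\sigma_i^2,\qquad\lambda_im_i-\eta_i=\partial_mU_i .
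\]
The remaining fixed-point equations are $\Sigma^{-1}=Q+\sum_i\lambda_ix_ix_i^T$ and $\Sigma^{-1}\mu=\xi+\sum_i\eta_ix_i$. They become \eqref{iso} and $\nabla F(\mu)=0$. This completes the proof of Theorem \ref{landscape}. \qed

\section{The algorithms}\label{appalg}

The function $f=M^2F$ is $1$-self-concordant. Let $\|\cdot\|_\mu$ be its Hessian norm. Put $\omega(t)=t-\log(1+t)$ and $\omega_*(t)=-t-\log(1-t)$. We use the following facts from Nesterov (2004, Section 4.1).
\begin{itemize}
\item[(N1)] If $t=\|\mu'-\mu\|_\mu<1$, then $\mu'\in\Omega$, $\|\cdot\|_{\mu'}\le\|\cdot\|_\mu/(1-t)$, and $f(\mu')\le f(\mu)+\nabla f(\mu)^T(\mu'-\mu)+\omega_*(t)$.
\item[(N2)] We have $f(\mu)-\min f\ge\omega(\|\mu-\mu^\star\|_{\mu^\star})$. If $\lambda<1$, then $f(\mu)-\min f\le\omega_*(\lambda)$.
\item[(N3)] A Newton step lowers $f$ by at least $\omega(\lambda)$, and the new value of $\lambda$ is at most $2\lambda^2$.
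\end{itemize}

\subsection{Proof of Corollary \ref{descent}}

The count for Newton's method follows from (N2) and (N3).

For \eqref{sgd}, put $\gamma=\gamma_0/(1+Lg)$. By \eqref{compare}, the step has norm $O(M\gamma g)$, which is at most $1/2$ when $\gamma_0$ is small. By (N1), $F$ decreases by at least
\[
\gamma g^2-O(\gamma^2g^2)\ge\gamma g^2/2 .
\]
Again by \eqref{compare}, $\lambda\lesssim M\sqrt L\,g$. If $\lambda\ge1/2$ or $g\ge1/L$, then $g\gtrsim L^{-3/2}$, and the decrease is $\gtrsim L^{-3}$.

Otherwise $\gamma\asymp1$, and (N2) gives $F-\min F\le\lambda^2/M^2\lesssim Lg^2$. The gap is then at most $1$, and the step removes a fraction $\gtrsim1/L$ of it. Counting the two kinds of steps proves the claim. \qed

\subsection{Proof of Theorem \ref{ipm}}

All quantities below refer to the energy $\beta\psi$. The log-partition function of a hybrid is smooth in $(\beta,\rho,\kappa)$ for $\beta,\kappa>0$. Hence $F_\beta(\mu)$ is smooth in $(\beta,\mu)$. A dot denotes $\beta\,\partial_\beta$.

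\paragraph{The effect of tempering.}
At fixed $(m,s)$ we have $\dot U_i=\E_h[\beta\phi_i]$, and the prior terms of $G$ are linear in $\beta$. Starting from $\Sigma(\mu)$, the derivative of $\dot G$ along \eqref{path} is therefore
\[
\nabla F_\beta^TSv+\tr(\tilde QE)+\sum_iJ_i .
\]
By \eqref{sJ}, \eqref{iso}, \eqref{G2} and Cauchy--Schwarz,
\begin{equation}\label{speed}
\Big|\tr(\tilde QE)+\sum_iJ_i\Big|\lesssim\sqrt{d\,G_2(v,E)} .
\end{equation}
Since $\dot F_\beta(\mu)=\dot G(\mu,\Sigma(\mu))$, equation \eqref{env} shows that, for every $v$,
\begin{equation}\label{lip}
|\nabla(\dot F_\beta-F_\beta)^Tv|\lesssim\sqrt{d\,\nabla^2F_\beta[v,v]} .
\end{equation}

\paragraph{One step.}
Let $\mu_\beta$ minimize $F_\beta$, and put $\Gamma=F_\beta(\mu_k)-F_\beta(\mu_\beta)$. Suppose that $\Gamma\le(10M)^{-2}$. Since $\omega(0.15)>0.01$, fact (N2) gives
\[
\|\mu_k-\mu_\beta\|_{\mu_\beta}\le\min\{0.15,\ 2M\sqrt\Gamma\}.
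\]
By (N1), the segment from $\mu_\beta$ to $\mu_k$ has length at most $3\sqrt\Gamma$ in the metric $\nabla^2F_\beta$. Integrating \eqref{lip} along it,
\[
\dot\Gamma=\dot F_\beta(\mu_k)-\dot F_\beta(\mu_\beta)\le\Gamma+O(\sqrt{d\,\Gamma})\lesssim\sqrt{d\,\Gamma}.
\]
So $\sqrt\Gamma$ grows by $O(\gamma_0/L)$ between $\beta_k$ and $\beta_{k+1}$. It starts at most $1/(20M)$, and for small $\gamma_0$ it stays at most $1/(10M)$.

At $\beta_{k+1}$, fact (N3) now gives $\lambda\le0.15$ before the Newton step and $\lambda\le0.045$ after it. Since $\omega_*(0.045)<1/400$, fact (N2) restores the bound $(20M)^{-2}$.

\paragraph{Accuracy.}
Sum \eqref{ssub} over the sites, and use $\sum_ib_i\le d$ and the convexity of the prior term. For all $\mu\in\Omega$ and $\theta\in\R^d$,
\[
\beta\psi(\theta)\ge\beta\psi(\mu)+\nabla F_\beta(\mu)^T(\theta-\mu)-d .
\]
Let $\beta=\beta_k$. Taking $\mu=\mu_\beta$ gives $\psi(\mu_\beta)\le\inf\psi+d/\beta$. Next take $\mu=\mu_k$ and $\theta=\mu_\beta$. By (N1), $\nabla F_\beta(\mu_k)^T(\mu_k-\mu_\beta)\le1$. Hence $\psi(\mu_k)\le\inf\psi+(2d+1)/\beta$.

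\paragraph{Polytopes.}
Consider the constraint $y\le y_i$. By invariance under translation and scaling,
\begin{equation}\label{wall}
U_i(m,s)=\chi\big(s-\log(y_i-m)\big)
\end{equation}
for a fixed function $\chi$. Here $\chi'=b$, and $\chi''>0$ by \eqref{s2}. With $t_i=(y_i-m_i)/\sigma_i$,
\[
\nabla F^TSv=\sum_i\frac{b_ia_i}{t_i},\qquad D_{2,i}=\chi''\cdot\Big(w_i+\frac{a_i}{t_i}\Big)^2+\frac{b_ia_i^2}{t_i^2}.
\]
Cauchy--Schwarz, \eqref{iso} and \eqref{env} give $(\nabla F^TSv)^2\le d\,\nabla^2F[Sv,Sv]$. \qed

\subsection{Proof of Proposition \ref{track}}\label{apptrack}

For fixed $(\beta,\mu)$, a sweep is
\[
\Sigma\leftarrow S\exp\big(-2\gamma_0L^{-1}(B-I)\big)S^T,
\]
where $B$ uses the extended functions $b_i$ of Appendix \ref{appmin}. This is a gradient step on $G(\mu,\cdot)$ in the Riemannian metric whose geodesics are the paths $\Sigma_t$ of \eqref{path}, with speed $\|E\|_F$. The distance of this metric is the one in the proposition.

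By \eqref{rate}, $\log(b_i+n^{-3})$ is $O(L)$-Lipschitz in $s_i$. Consider a ball around $\Sigma(\mu)$ whose radius is a small absolute multiple of $1/L$. On it, $\Sigma$, the $\sigma_i$ and the numbers $b_i+n^{-3}$ change by factors close to $1$. Adding $n^{-3}$ to every $b_i$ changes $B$ by at most $I/4$. Hence $I/2\preceq B\preceq2I$ on the ball.

By \eqref{sder} and \eqref{rate}, the second derivative of $G$ along geodesics in the ball satisfies, almost everywhere,
\[
\|E\|_F^2\lesssim G_2\lesssim L\,\|E\|_F^2 .
\]

Start at distance at most $2\gamma_0L^{-3/2}$ from $\Sigma(\mu)$. The gap in $G$ is $O(\gamma_0^2L^{-2})$. By convexity, for small $\gamma_0$ the corresponding sublevel set lies in the ball of half the radius. A sweep from this set has length at most the distance to $\Sigma(\mu)$, so it stays in the full ball. The two bounds on $G_2$ then show that it removes a fraction $\gtrsim1/L$ of the gap. Thus $O(L\log(2L))$ sweeps bring the distance below $\gamma_0L^{-3/2}$.

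It remains to bound the movement of the minimizer. By \eqref{G2} and \eqref{env}, moving the mean at velocity $v$ moves it at speed $O(\sqrt{\nabla^2F[v,v]})$. For a change of temperature, differentiate $\partial_E\hat G=0$ in $\log\beta$ and use \eqref{speed}. The velocity $E$ satisfies $G_2(0,E)\lesssim\sqrt{d\,G_2(0,E)}$, so $\|E\|_F\lesssim\sqrt d$.

Each step of the mean in the proposition has norm at most $1/2$ in $\|\cdot\|_\mu$. With (N1), each change of $\mu$ or $\beta$ therefore moves the minimizer by $O(1/L)$. Divide it into $O(\sqrt L)$ equal pieces, each moving the minimizer by at most $\gamma_0L^{-3/2}$, and recenter after each piece. This takes $O(L^{3/2}\log(2L))=O(L^2)$ sweeps. Another $O(L\log(1/\varepsilon))$ sweeps give accuracy $\varepsilon$. \qed

\section{The two lower bounds}\label{appex}

In one dimension, \eqref{sc} says that $(F'')^{-1/2}$ is $M$-Lipschitz.

\subsection{The logarithm is necessary for EP}

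Repeated constraints are a known source of error for EP (Cunningham, Hennig and Lacoste-Julien, 2011). They also give the worst case here. Take $Q=\xi=0$, with $N$ copies of the constraint $\theta\le1$ and $N$ copies of $-\theta\le1$. Then $n=2N$.

We first estimate the function $\chi$ of \eqref{wall}. Up to an affine map, a hybrid is a standard Gaussian conditioned to lie below some level $R$. Let $\Phi$ be the Gaussian distribution function, and put $k=\Phi'(R)/\Phi(R)$. The hybrid has mean $-k$ and variance $1-b$, where $b=k(R+k)=-dk/dR$. The argument of $\chi$ is $-\log t$, where $t=(R+k)/\sqrt{1-b}$.

As $R\to\infty$,
\[
\log b\sim-\frac{R^2}2,\qquad\frac{d\log b}{dR}\sim-R,\qquad\frac{d\log t}{dR}\sim\frac1R .
\]
Therefore
\begin{equation}\label{q}
q:=\chi''/\chi'\sim2\log(1/b)\qquad\text{as }b\to0 .
\end{equation}

The landscape is
\[
F(\mu)=\min_s\big\{N\chi(s-\log(1-\mu))+N\chi(s-\log(1+\mu))-s\big\}.
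\]
Let $\pi_\pm=Nb_\pm$ be the total weights of the walls at $\pm1$. Then $\pi_++\pi_-=1$, and $\pi_\pm=1/2$ at $\mu=0$. Differentiating in $\mu$ gives
\[
\pi_+'\Big(\frac1{q_+\pi_+}+\frac1{q_-\pi_-}\Big)=\frac2{1-\mu^2},\qquad F''=\frac{\pi_+}{(1-\mu)^2}+\frac{\pi_-}{(1+\mu)^2}+\frac{2\pi_+'}{1-\mu^2}.
\]

Put $q_N=2\log N$, and increase $\mu$ from $0$ until $\pi_-=1/q_N$. On this range, \eqref{q} gives $q_\pm\sim q_N$ uniformly as $N\to\infty$. Hence
\[
\frac d{d\mu}\log\frac{\pi_+}{\pi_-}\sim\frac{2q_N}{1-\mu^2}.
\]
The range therefore has length $o(1)$, and on it $F''\sim1+4q_N\pi_+\pi_-$.

We get $F''\to9$ where $\pi_-=2/q_N$, and $F''\to5$ where $\pi_-=1/q_N$. These two points are at distance $(1+o(1))\log2/(2q_N)$. The Lipschitz condition forces
\[
M\ge(1-o(1))\Big(\frac1{\sqrt5}-\frac13\Big)\frac{4\log N}{\log2}.
\]
The coefficient of $\log N$ exceeds $0.65$. This completes the proof of Theorem \ref{main}. \qed

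\subsection{Proof of Proposition \ref{vb}}

Let $\sigma$ be the optimal standard deviation at $\mu$, and put $t_\pm=(1\mp\mu)/\sigma$. Stationarity in $\sigma$ reads
\[
K\sigma\,\big(\Phi'(t_+)+\Phi'(t_-)\big)=1 .
\]
Let $\sigma_0$ be the solution at $\mu=0$. It tends to $0$ as $K\to\infty$. By symmetry the mixed derivative in $(\mu,\sigma)$ vanishes there, so $(F^{\rm VB})''(0)=\sigma_0^{-2}$.

For $0\le\mu<1$, the tail bound $1-\Phi(t)\le\Phi'(t)/t$ gives
\[
(F^{\rm VB})'(\mu)\le K\big(1-\Phi(t_+)\big)\le\frac1{\sigma t_+}=\frac1{1-\mu}.
\]
If \eqref{sc} holds, then $(F^{\rm VB})''(\mu)\ge(\sigma_0+M\mu)^{-2}$. Since $(F^{\rm VB})'(0)=0$,
\[
2\ge(F^{\rm VB})'(\tfrac12)\ge\int_0^{1/2}\frac{d\mu}{(\sigma_0+M\mu)^2}=\frac1{\sigma_0(2\sigma_0+M)}.
\]
Thus $M\ge1/(2\sigma_0)-2\sigma_0$, which tends to infinity with $K$. \qed

\end{document}
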